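\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Leb}{\mathrm{Leb}}
\newcommand*{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{On the Wasserstein distance between a random measure and its mean: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Butez, Dallaporta and Garc\'ia-Zelada bounded the expected $p$-Wasserstein cost between a random measure and its mean in terms of the $p$-th centered moments of the masses of cubes. We give a short proof of their theorem, for every dimension and every $p\geq 1$, with an explicit constant. An affine change of the measure makes its mean uniform, and the transport is then carried out by piecewise affine maps. No partial differential equation, duality or exceptional event is involved, and the only result on optimal transport that we quote is the triangle inequality.
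\end{abstract}

\section{Introduction}

How far the points of a random configuration must travel in order to be spread according to their mean is a classical question. For $N$ independent uniform points in a square of area $N$, Ajtai, Koml\'os and Tusn\'ady \cite{AKT} found that the typical distance is of order $\sqrt{\log N}$. The logarithm may disappear when the number of points in large squares fluctuates less than for independent points, that is, for hyperuniform processes. For the quadratic cost, this was shown for the Ginibre ensemble by Prod'homme \cite{Pro}, and for large classes of stationary processes in \cite{LRY,HL}.

Butez, Dallaporta and Garc\'ia-Zelada \cite{BDG} proved a general theorem of this kind, which covers all exponents $p\geq1$, all dimensions, and random measures whose mean need not be uniform. They interpolate along dyadic cubes and compare consecutive scales by an inequality of Goldman and Trevisan \cite[Lemma 3.4]{GT}, proved there with the Benamou--Brenier formula and Calder\'on--Zygmund estimates. That inequality requires a density bounded from below, so each cube also comes with a bad event, which is estimated separately.

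Are these two ingredients needed? In this paper we prove the whole theorem without either. The first observation is that the Wasserstein distance between $\mu$ and $\overline\mu$ can be estimated after placing a fraction of the difference $\mu-\overline\mu$ on a uniform background. On such a background, the bisection maps of \cite{AKT} are available. The second observation is that the cost of one bisection is bounded by the $L^p$ distance from the density to the constant $1$, even when the box is almost empty. There is then no bad event to consider.

Section \ref{sec:Background} fixes the notation and Section \ref{sec:Results} states the theorem. Section \ref{sec:Comments} compares our argument with earlier ones and says what it borrows from them. The complete proof is in Section \ref{sec:Proofs}.

\section{Background}\label{sec:Background}

\subsection{Random measures}

Throughout, $d\geq1$ is an integer, $p\geq 1$ and $N\geq1$ are real numbers, and $Q=[0,N^{1/d}]^d$. A measure is a finite non-negative Borel measure on $Q$. We write $\Leb$ for the Lebesgue measure on $Q$ and $|B|=\Leb(B)$, and we identify a function $f\geq0$ with the measure $f\,\Leb$. The mean of a random measure $\mu$ is $\E[\mu]:B\mapsto\E[\mu(B)]$. For a random variable $Z$ we set $\|Z\|_p=\E[|Z|^p]^{1/p}$, while norms in the space variable are written $\|f\|_{L^p(B)}$.

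\subsection{Wasserstein distance}

For two measures $\mu$ and $\lambda$ of equal mass, possibly zero, let
\[
W_p^p(\mu,\lambda)=\inf_\Pi\int_{Q\times Q}|x-y|^p\,\dd\Pi(x,y),
\]
where $\Pi$ ranges over the measures on $Q\times Q$ with marginals $\mu$ and $\lambda$. If both measures are carried by a set $B$, this is at most $\mathrm{diam}(B)^p\mu(B)$. In particular it is always finite. We use the standard fact that $W_p$ satisfies the triangle inequality on measures of a given mass (see for instance \cite{CD}). Moreover, for finitely many pairs $(\mu_i,\lambda_i)$ of equal mass and numbers $c_i\geq0$, adding up couplings gives
\begin{equation}\label{eq:sub}
W_p^p\Big(\sum_i c_i\mu_i,\sum_i c_i\lambda_i\Big)\leq\sum_i c_i\,W_p^p(\mu_i,\lambda_i).
\end{equation}

\section{Results}\label{sec:Results}

The following statement is \cite[Theorem 2]{BDG} when $d=2$ and \cite[Theorem 4]{BDG} in general, with the constant $C_{p,d}$ of that paper made explicit.

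\begin{theorem}\label{thm:main}
Let $0<a\leq1\leq A$ and let $g:[1,N]\to(0,\infty)$ be non-increasing or non-decreasing. Assume that the random measure $\mu$ on $Q$ has the following two properties.
\begin{enumerate}
\item\label{H1} Every cube $B\subset Q$ of volume at least $1$ satisfies
\[
\E\big[|\mu(B)-\E[\mu(B)]|^p\big]\leq|B|^{p(d-1)/d}\,g(|B|)^p.
\]
\item\label{H2} Every cube $B\subset Q$ satisfies $a|B|\leq\E[\mu(B)]\leq A|B|$. Equivalently,
\[
a\,\Leb\leq\E[\mu]\leq A\,\Leb.
\]
\end{enumerate}
Put $m=\mu(Q)/\E[\mu(Q)]$ and $\overline\mu=m\,\E[\mu]$. Then
\[
\E[W_p^p(\mu,\overline\mu)]\leq(2dp)^p\,a^{1-2p}A^p\,N\Big(1+g(1)+g(N)+\int_1^N g(y)\frac{\dd y}{y}\Big)^p.
\]
\end{theorem}

For example, take $d=p=2$ and a point process on the plane with intensity between $a$ and $A$. Suppose that the variance of the number of points in any square $B$ with $|B|\geq 1$ is at most $\gamma^2|B|^{1-\varepsilon}$, for some $\gamma,\varepsilon>0$. The choice $g(y)=\gamma y^{-\varepsilon/2}$ then gives a cost $O(N)$. Applications to determinantal processes and to perturbed lattices can be found in \cite{BDG}.

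\begin{remark}
The proof gives a better dependence on $a$ and $A$ than the one stated. With $K=\lfloor\log_2N^{1/d}\rfloor$ and $g_k=g(2^{-dk}N)$, and without any monotonicity of $g$, it shows that
\begin{equation}\label{eq:dyadic}
\E[W_p^p(\mu,\overline\mu)]^{1/p}\leq dp\,a^{1/p-1}N^{1/p}\Big(2A+\frac Aa\,g_0+\sum_{k=1}^K g_k\Big).
\end{equation}
When $a=A=1$, Step 1 of the proof can be skipped, and the factor $dp$ in \eqref{eq:dyadic} becomes $d$.
\end{remark}

\section{Related results and comments}\label{sec:Comments}

As far as we know, the argument of \cite{BDG}, which extends that of \cite{Pro}, is the only earlier proof of Theorem \ref{thm:main} in full generality. We refer to \cite[Section 4.2]{LR} for a survey. The recent extension to compact manifolds by Garc\'ia Arias \cite{GA} applies the theorem in charts. The methods of \cite{LRY} and \cite{HL}, based on Fourier analysis and on the Coulomb energy, concern $p\leq 2$. For stationary planar processes and $p=2$, \cite{HL} needs only a square-summability condition on the fluctuations, and we do not recover that refinement.

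The inequality of Goldman and Trevisan used in \cite{BDG} can also be obtained without Calder\'on--Zygmund theory. One bounds $W_p$ by a negative Sobolev norm \cite{Pey,Led} and applies the Poincar\'e inequality, as in \cite[Lemma 11]{GA}. Niles-Weed and Berthet \cite{NWB} proved a wavelet bound of the same shape as \eqref{eq:multiscale} below. These routes still rely on the dynamical or the dual formulation of optimal transport. They also require a lower bound on a density, which is the reason for the bad events in \cite{BDG}.

Besides the dyadic interpolation, our proof borrows two devices. The absorption argument of Lemma \ref{lem:background} is, for $t=1/2$, due to Goldman, Huesmann and Otto \cite{GHO}. It is also the opening step in the proof of \cite[Lemma 3.4]{GT}. The map of Lemma \ref{lem:bisection}, which slides the wall between the two halves of a box, is that of \cite{AKT}. Goldman and Trevisan too observed that one-dimensional transport, one coordinate at a time, can replace their inequality for a Poisson process of constant intensity \cite[proof of Proposition 5.3]{GT}.

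These devices do not by themselves cover Theorem \ref{thm:main}, where the density of the mean is merely measurable and a cube may well be empty. What we add is the measure $\nu$ of \eqref{eq:nu}, which deals at once with the non-uniform mean and the random total mass, and the inequality \eqref{eq:key}, which deals with boxes of small mass.

\section{Proofs}\label{sec:Proofs}

We first prove two deterministic lemmas. One changes the background on which a difference of measures is placed, and the other gives the cost of levelling the two halves of a box.

\subsection{Two lemmas}

\begin{lemma}[Change of background]\label{lem:background}
Let $\mu,\lambda,\nu,\kappa$ be measures with $\mu(Q)=\lambda(Q)$, and let $0<a\leq A$. If $\mu-\lambda=A(\nu-\kappa)$ and $a\kappa\leq\lambda$, then
\[
W_p(\mu,\lambda)\leq pA\,a^{1/p-1}\,W_p(\nu,\kappa).
\]
\end{lemma}

\begin{proof}
Let $t=a/A$ and consider the measure
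\[
\omega=t\mu+(1-t)\lambda=(\lambda-a\kappa)+a\nu.
\]
Using \eqref{eq:sub}, compare the first expression with $\mu=t\mu+(1-t)\mu$ and the second with $\lambda=(\lambda-a\kappa)+a\kappa$. This gives
\[
W_p(\mu,\lambda)\leq W_p(\mu,\omega)+W_p(\omega,\lambda)\leq(1-t)^{1/p}\,W_p(\mu,\lambda)+a^{1/p}\,W_p(\nu,\kappa).
\]
Since $(1-t)^{1/p}\leq1-t/p$ and $W_p(\mu,\lambda)<\infty$, the claim follows.
\end{proof}

\begin{lemma}[One bisection]\label{lem:bisection}
Let a box $B$ be cut into two halves across a side of length $2\ell$. Let $f\geq0$ be constant on each half, and let $s$ be its average over $B$. Then
\[
W_p(f1_B,s1_B)\leq\ell\,\|f-1\|_{L^p(B)}.
\]
\end{lemma}

\begin{proof}
Choose coordinates so that the side being cut is $-\ell\leq x_1\leq\ell$. There is $\delta\in[-1,1]$ such that $f=s(1+\delta)$ for $x_1<0$ and $f=s(1-\delta)$ for $x_1>0$. The map
\[
x_1\longmapsto x_1+\delta(\ell-|x_1|),
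\]
with the other coordinates unchanged, sends $B$ onto itself and stretches the two halves by the factors $1+\delta$ and $1-\delta$. It therefore pushes $f1_B$ forward to $s1_B$ (a half that collapses carries no mass). Its cost is
\[
\int_B|\delta|^p(\ell-|x_1|)^pf(x)\,\dd x=\ell^p\frac{|B|}{p+1}\,s|\delta|^p\leq\ell^p\frac{|B|}{2}\,s|\delta|^p.
\]
Now $s^{1/p}\leq\max(s,1)\leq s+|s-1|$ and $|\delta|\leq1$, so
\begin{equation}\label{eq:key}
s^{1/p}|\delta|\leq s|\delta|+|s-1|=\max_\pm|s(1\pm\delta)-1|.
\end{equation}
Thus $|f-1|^p\geq s|\delta|^p$ on one of the two halves, and the cost is at most $\ell^p\int_B|f-1|^p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\ell_k=2^{-k}N^{1/d}$ and $K=\lfloor\log_2N^{1/d}\rfloor$, so that $1\leq\ell_K<2$, and write $g_k=g(\ell_k^d)$ for $0\leq k\leq K$. The first two steps hold for each realization of $\mu$, and expectations are taken only in the third.

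\vspace{3mm}
\noindent
\textbf{Step 1 -- Making the mean uniform:}
By Hypothesis \ref{H2}, $am\,\Leb\leq\overline\mu\leq Am\,\Leb$. The upper bound shows that
\begin{equation}\label{eq:nu}
\nu=m\,\Leb+\frac{\mu-\overline\mu}{A}
\end{equation}
is a non-negative measure, of mass $mN$. The lower bound lets us apply Lemma \ref{lem:background} with $\lambda=\overline\mu$ and $\kappa=m\,\Leb$, which gives
\begin{equation}\label{eq:reduction}
W_p(\mu,\overline\mu)\leq pA\,a^{1/p-1}\,W_p(\nu,m\,\Leb).
\end{equation}

\vspace{3mm}
\noindent
\textbf{Step 2 -- Bisecting:}
Start from $\mathcal P_0=\{Q\}$, and obtain the partition $\mathcal P_j$ by halving every box of $\mathcal P_{j-1}$, taking the $d$ coordinate directions in cyclic order. Then $\mathcal P_{dk}$ consists of cubes of side $\ell_k$. Common faces may be assigned to either side, since by Hypothesis \ref{H2} they almost surely carry no mass. Let $f_j$ be the function equal to $\nu(B)/|B|$ on each $B\in\mathcal P_j$. In particular $f_0=m$.

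For $d(k-1)<j\leq dk$, the sides cut at stage $j$ have length $2\ell_k$. Applying Lemma \ref{lem:bisection} in each box of $\mathcal P_{j-1}$ and summing with \eqref{eq:sub}, we get
\[
W_p(f_j,f_{j-1})\leq\ell_k\|f_j-1\|_{L^p(Q)}\leq\ell_k\|f_{dk}-1\|_{L^p(Q)}.
\]
The second inequality is Jensen's, as $f_j$ is the average of $f_{dk}$ on each box of $\mathcal P_j$. At the finest scale, $\nu$ and $f_{dK}$ give the same mass to each cube of $\mathcal P_{dK}$. These cubes have diameter at most $2\sqrt d\leq 2d$, so $W_p(\nu,f_{dK})\leq2d\,(mN)^{1/p}$ by \eqref{eq:sub}. The triangle inequality now yields
\begin{equation}\label{eq:multiscale}
W_p(\nu,m\,\Leb)\leq2d\,(mN)^{1/p}+d\sum_{k=1}^K\ell_k\|f_{dk}-1\|_{L^p(Q)}.
\end{equation}

\vspace{3mm}
\noindent
\textbf{Step 3 -- Taking moments:}
Rewrite \eqref{eq:nu} as
\[
\nu-\Leb=\frac{\mu-\E[\mu]}{A}+(m-1)\Big(\Leb-\frac{\E[\mu]}{A}\Big),
\]
where the measure in the last bracket lies between $0$ and $\Leb$. For $B\in\mathcal P_{dk}$ with $0\leq k\leq K$, Hypothesis \ref{H1} reads $\|\mu(B)-\E[\mu(B)]\|_p\leq|B|\,g_k/\ell_k$. The case $B=Q$ and the bound $\E[\mu(Q)]\geq a|Q|$ give $\|m-1\|_p\leq g_0/(a\ell_0)$. Hence, for every $B\in\mathcal P_{dk}$,
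\[
\ell_k\Big\|\frac{\nu(B)}{|B|}-1\Big\|_p\leq\frac{g_k}{A}+2^{-k}\frac{g_0}{a}.
\]
Summing the $p$-th powers over $B$ with weights $|B|$, we find
\[
\ell_k\,\E\big[\|f_{dk}-1\|_{L^p(Q)}^p\big]^{1/p}\leq N^{1/p}\Big(\frac{g_k}{A}+2^{-k}\frac{g_0}{a}\Big).
\]
We insert \eqref{eq:multiscale} into \eqref{eq:reduction} and use Minkowski's inequality and $\E[m]=1$ to obtain
\[
\E[W_p^p(\mu,\overline\mu)]^{1/p}\leq dp\,A\,a^{1/p-1}N^{1/p}\Big(2+\frac{g_0}{a}+\frac1A\sum_{k=1}^Kg_k\Big),
\]
which is \eqref{eq:dyadic}. Since $a\leq1\leq A$, the bracket is at most $a^{-1}\big(2+\sum_{k=0}^Kg_k\big)$. Finally, $g$ is monotone and each interval $[\ell_k^d,\ell_{k-1}^d]$ has measure $d\log2\geq1/2$ for $\dd y/y$, so
\[
\sum_{k=0}^Kg_k=\max(g_0,g_K)+\sum_{k=1}^K\min(g_{k-1},g_k)\leq g(1)+g(N)+2\int_1^Ng(y)\frac{\dd y}{y}.
\]
Therefore
\[
\E[W_p^p(\mu,\overline\mu)]^{1/p}\leq2dp\,A\,a^{1/p-2}N^{1/p}\Big(1+g(1)+g(N)+\int_1^Ng(y)\frac{\dd y}{y}\Big),
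\]
and raising to the power $p$ proves the theorem. \qed

\end{document}
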